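\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Pivot distribution and asymptotic optimality of completely pivoted
cross approximation for the Laplace kernel on smooth domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cross approximation of the kernel $|x-y|^{2-d}$, $d\geq3$, on two disjoint closed
domains with compact smooth boundaries and otherwise arbitrary shape. If every pivot is within a
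fixed factor of the largest residual, then adaptive cross approximation reaches the accuracy
$\eps$ with $1+o(1)$ times the smallest possible number of terms, and its pivots are
asymptotically distributed like the leverage scores of the integral operator between the two
boundaries. The same scores are the minimal node density of every approximation by point sources
whose Lebesgue constant is $\eps^{-o(1)}$. The proofs use the covariance of the kernel under
similarity transformations in place of the multiplication of holomorphic functions.
\end{abstract}

\textbf{Keywords:} adaptive cross approximation, $\mathcal H^2$-matrices, Fekete points,
leverage scores, Lebesgue constants

\section{Introduction}
Fast multipole methods~\cite{GR,YBZ} and $\mathcal H^2$-matrices~\cite{HKS} replace a kernel on a
pair of separated sets $X,Y\subset\R^d$ by a sum of $k$ products. The model case is
\[
 f(x,y)=|x-y|^{2-d},\qquad d\geq3.
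\]
\emph{Adaptive cross approximation} (ACA)~\cite{B00} obtains such a sum from values of $f$ alone.
Starting from $r_0=f$, it selects pivots $(x_{k+1},y_{k+1})\in X\times Y$ and sets
\begin{equation}\label{eq:aca}
 r_{k+1}(x,y)=r_k(x,y)-\frac{r_k(x,y_{k+1})\,r_k(x_{k+1},y)}{r_k(x_{k+1},y_{k+1})}.
\end{equation}
The approximation is $f-r_k=\sum_{i\leq k}L_k^{(i)}(x)f(x_i,y)$, where the Lagrange functions
$L_k^{(i)}$ lie in the span of the $f(\cdot,y_j)$. Its stability is measured by the Lebesgue
constant $\Lambda_k=\sup_X\sum_i|L_k^{(i)}|$.

Bauer, Bebendorf, and Feist~\cite{BBF} apply \eqref{eq:aca} to a cluster and its whole far-field
in order to construct nested bases. Their motivation is that the necessary number of terms depends
on the geometry and should be found adaptively. They propose to choose the $x_i$ by reducing the
fill distance in $X$. Their estimates contain $\Lambda_k$, for which linear growth is reported as
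an unproved observation. This raises three questions. Does an adaptive method find the right
number of terms? Where does it put the pivots? Where must the pivots lie if the Lebesgue constant
is to be moderate?

On the first question, determinant arguments bound the error of greedy methods by geometric means
of widths or singular values; see~\cite{DPW} and, for cross approximation, Gilles~\cite{Gi}. For
singular values $\exp(-ck^{1/2})$, the order that occurs in $\R^3$, the geometric mean bound
allows $9/4$ times the optimal number of terms. The other two questions are understood when the
approximating functions can be multiplied. In the plane, extremal nodes for rational interpolation
follow the equilibrium measure of the condenser~\cite{Ba}. Fekete points were shown to
equidistribute on the sphere by Marzo and Ortega-Cerd\`a~\cite{MO} and on complex manifolds by
Berman, Boucksom, and Witt Nystr\"om~\cite{BBW}. Necessary densities for stable sampling go back
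to Landau~\cite{La}. Harmonic functions in $\R^d$, $d\geq3$, do not form an algebra, and these
arguments do not carry over to general domains. The same contrast appears for Kolmogorov widths:
compare the general holomorphic theory in~\cite{BN} with the harmonic results for confocal
spheroids in~\cite{ZS}.

In this article we answer the three questions asymptotically for all disjoint closed domains $X,Y$
with compact smooth boundaries. Neither convexity nor connectedness is required, and $Y$ may be an
unbounded far-field. Let $e_1,e_2,\dots$ be the left singular functions of the integral operator
$L^2(\partial Y)\to L^2(\partial X)$ with kernel $f$. The probability measure
\begin{equation}\label{eq:lev}
 \mu_k=\frac1k\sum_{j=1}^k e_j^2\,dS\quad\text{on }\partial X
\end{equation}
is the continuous form of the \emph{leverage scores} of numerical linear algebra~\cite{MD}.
Suppose that the pivoting is complete up to a fixed factor $\theta\in(0,1]$, i.e.
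\begin{equation}\label{eq:piv}
 |r_k(x_{k+1},y_{k+1})|\geq\theta\sup_{X\times Y}|r_k|.
\end{equation}
We prove that ACA then needs only $1+o(1)$ times the optimal number of terms, and that
\[
 \frac1k\sum_{i=1}^k\delta_{x_i}-\mu_k\to0\quad\text{weakly}
\]
(Theorem~\ref{thm:aca}). The second statement also holds for pivots of maximal volume. Moreover,
the nodes of \emph{any} approximation by point sources with error $\eps$ and Lebesgue constant
$\eps^{-o(1)}$ contain a subset of asymptotically optimal size with this distribution
(Theorem~\ref{thm:nyq}). Conversely, an arbitrarily small fixed fraction of additional nodes turns
the pivots \eqref{eq:piv} into a scheme with polynomial Lebesgue constant
(Theorem~\ref{thm:stab}). Pivots with fill distance $O(k^{-1/d})$ in a solid cluster, on the other
hand, always have $\Lambda_k\geq c\exp(ck^{1/(d-1)})$ (Theorem~\ref{thm:fill}).

As in~\cite{BBW}, the distribution of the nodes is obtained by differentiating the logarithm of a
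determinant. There the perturbation is a weight. Here we move $X$ by a similarity transformation.
This is the same as moving $Y$ in the opposite direction, and the comparison of the two
descriptions provides the differentiability.

We do not prove that $\mu_k$ itself converges for every geometry, and we obtain no rates. Edges,
open surface patches, fractional exponents, and partial pivoting are not covered. Whether
$\Lambda_k$ grows polynomially under \eqref{eq:piv} without additional nodes is not decided here.

Sect.~\ref{sec:sing} contains estimates for the singular functions and describes their behavior
under similarities. In Sect.~\ref{sec:dist} we show that all node sets of large volume have the
same distribution and that the singular values do not cluster. Sect.~\ref{sec:appl} applies these
results to ACA and to Lebesgue constants.

\section{Singular functions of the interaction operator}\label{sec:sing}
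Throughout, $n=d-1$, and $X,Y\subset\R^d$ are disjoint. Each is the closure of a nonempty open set
and has a compact $C^\infty$ boundary. The assumptions are symmetric, so every statement about $X$
has a counterpart for $Y$. Objects belonging to $Y$ carry a tilde.

Let $Z$ be one of the two sets, $\nu$ its outer normal, and $Z_h$ the set on which the signed
distance from $Z$ is at most $h$. We fix $\rho>0$ such that the signed distance is smooth within
distance $3\rho$ of the boundaries and $X_{3\rho}\cap Y_{3\rho}=\emptyset$. A function is
\emph{harmonic on} $Z$ if it is harmonic near $Z$ and, for unbounded $Z$, vanishes at infinity. We
write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of the
real space $L^2(\partial Z)$, and $\norm{\cdot}_F$ for the Hilbert--Schmidt norm. If a linear map
has a $k$-dimensional domain or $k$ rows, $\vol$ denotes the product of its $k$ singular values.
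The letters $c,C$ denote positive constants that may change from line to line.

We use the following standard facts; see \cite[Chaps.~7 and~8]{Ta}. The Dirichlet-to-Neumann map
$\D:u|_{\partial Z}\mapsto\partial_\nu u$ is a nonnegative self-adjoint elliptic
pseudodifferential operator of order one. Its $j$-th eigenvalue grows like $j^{1/n}$. The
commutator of scalar pseudodifferential operators of orders $m$ and $m'$ has order $m+m'-1$.

\subsection{Growth and decay estimates}
The first lemma rests on Almgren's frequency function; cf.~\cite{GL}.

\begin{lemma}\label{lem:growth}
Let $t\geq1$ and let $u$ be harmonic on $Z_\rho$ with $\sup_{Z_\rho}|u|\leq e^t\norm u$. Then
\[
 \norm u_{H^1(\partial Z)}\leq Ct\norm u,\qquad
 \sup_{Z_h}|u|\leq Ct^{n/2}e^{Cht}\norm u,\quad 0\leq h\leq\rho/4.
\]
\end{lemma}
\begin{proof}
Let $u\neq0$. For $|h|\leq\rho$ put $M(h)=\int_{\partial Z_h}u^2>0$ and
$J(h)=\int_{Z_h}|\nabla u|^2=\int_{\partial Z_h}u\,\partial_\nu u$. Then $M'=2J+O(M)$. Rellich's
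identity for a compactly supported extension of the normal field gives
\[
 J'=\int_{\partial Z_h}|\nabla u|^2=2\int_{\partial Z_h}(\partial_\nu u)^2+O(J)\geq 2J^2/M-CJ.
\]
Hence $(J/M)'\geq-CJ/M$. Since $\int_0^\rho 2J/M\leq\log(M(\rho)/M(0))+C\leq Ct$, it follows that
$J/M\leq Ct$ on $[-\rho,\rho/2]$. On this interval we therefore have
$M(h)\leq Ce^{Ct\max\{h,0\}}\norm u^2$.

For $0\leq h\leq\rho/4$ the integral of $u^2$ over the shell of half-width $\rho/(4t)$ around
$\partial Z_h$ is thus at most $Ct^{-1}e^{Cht}\norm u^2$. For $x\in\partial Z_h$ we use the
interior estimate
\[
 u(x)^2+t^{-2}|\nabla u(x)|^2\leq Ct^d\int_{B(x,\rho/(4t))}u^2.
\]
Integration over $\partial Z$ gives the first assertion, and the maximum principle gives the second.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $0<h\leq\rho$ and $\lambda\geq1/h$. There are at most $C\lambda^n$ homogeneous linear
conditions, with $C$ independent of $h$, such that every $u$ which is harmonic on $Z$ and
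satisfies them obeys
\[
 \sup_{Z_{-h}}|u|\leq C_he^{-\lambda h}\norm u.
\]
\end{lemma}
\begin{proof}
Cover $\partial Z_{-h}$ by $Ch^{-n}$ balls $B(z,h/4)$ with $z\in\partial Z_{-h}$. At each center
require that the Taylor terms of degree less than $p=\lceil2\lambda h\rceil$ vanish. For harmonic
functions these are at most $Cp^n$ conditions per center. They imply
$|u|\leq C2^{-p}\sup_{B(z,3h/4)}|u|\leq C_h2^{-p}\norm u$ on $B(z,h/4)$. The maximum principle
completes the proof.
\end{proof}

Let $S\psi=\int_{\partial Y}f(\cdot,y)\psi(y)\,dS_y$ and $T\psi=S\psi|_{\partial X}$. Denote by
$\sigma_1\geq\sigma_2\geq\dots$ the singular values of $T:L^2(\partial Y)\to L^2(\partial X)$,
with $T\tilde e_j=\sigma_je_j$. We extend $e_j$ by $\sigma_j^{-1}S\tilde e_j$, and $\tilde e_j$
likewise. Put
\[
 \tau_j=-\log\sigma_j,\qquad N(t)=\#\{j:\tau_j\leq t\},\qquad
 F(t)=\operatorname{span}\{e_j:\tau_j\leq t\},
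\]
and let $P(t)$ be the orthogonal projection onto $F(t)$.

\begin{lemma}\label{lem:order}
We have $cj^{1/n}-C\leq\tau_j\leq Cj^{1/n}$. In particular, $ct^n\leq N(t)\leq Ct^n$ for large $t$.
\end{lemma}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:decay}, applied to $S\psi$ with $X_\rho$ in place of
$Z$ and $h=\rho$. For the upper bound choose a sphere in the interior of each of $X$ and $Y$. The
operator with kernel $f$ between these spheres is the product of $T$ with two bounded Poisson
operators. A M\"obius transformation makes the spheres concentric and changes the singular values
by bounded factors. For concentric spheres with ratio of radii $q<1$ they are proportional to
$q^p/(2p+d-2)$, $p\geq0$, with multiplicities of order $p^{n-1}$.
\end{proof}

Since $\sup_{X_{2\rho}}|S\psi|\leq C\norm\psi$, Lemmas~\ref{lem:growth} and~\ref{lem:order} give
for $t\geq1$ and $0\leq h\leq\rho/4$
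\begin{gather}
 \sup_{X_h}|e_j|\leq Cj^{1/2}\sigma_j^{-Ch},\qquad
 \sup_X|u|\leq Ct^{n/2}\norm u\quad\text{for }u\in F(t),\label{eq:sup}\\
 \sum_j j\min\{1,e^t\sigma_j\}\leq Ct^{2n}.\label{eq:sum}
\end{gather}
In particular, the densities of the measures $\mu_k$ are uniformly bounded. The expansion
$f(x,y)=\sum_j\sigma_je_j(x)\tilde e_j(y)$ converges uniformly on $X\times Y$, and
\begin{equation}\label{eq:trunc}
 \Big|f(x,y)-\sum_{\tau_j\leq t}\sigma_je_j(x)\tilde e_j(y)\Big|\leq Ct^{2n}e^{-t}.
\end{equation}

\subsection{Motion by similarities}\label{sec:motion}
Let $\mathfrak g$ be the space of vector fields $L(x)=b+\omega x+\Omega x$ with $b\in\R^d$,
$\omega\in\R$, and a skew-symmetric matrix $\Omega$. We fix $L\in\mathfrak g$, on which the
constants may now depend. Its flow $g_s$ consists of similarities, so it preserves harmonicity and
\begin{equation}\label{eq:cov}
 f(g_sx,y)=\kappa_sf(x,g_{-s}y),\qquad\kappa_s=e^{(2-d)\omega s}.
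\end{equation}
For $|s|\leq s_0$ with a sufficiently small $s_0>0$ define $T_s\psi=(S\psi)\circ g_s|_{\partial X}$.

On $\partial X$ write $L=v\nu+W$ with $v=v_L=L\cdot\nu$ and a tangential field $W$. Then
$\partial_sT_s\psi=AT_s\psi$, where $A=v\D+W\cdot\nabla$. Let $B=(A+A^*)/2$. This symmetric
operator depends linearly on $L$, and $B-v\D$ is bounded on $L^2(\partial X)$. The next lemma is a
logarithmic convexity estimate in the manner of Agmon and Nirenberg~\cite{AN}.

\begin{lemma}\label{lem:convex}
Let $t\geq1$, $|r|,|s|\leq s_0$, and let $G\subset L^2(\partial Y)$ be a finite-dimensional space
on which $\norm{T_r\psi}\geq e^{-t}\norm\psi$. Let $R_s$ be the orthogonal projection onto $T_sG$.
\begin{enumerate}
\item[(i)] We have $\norm{BR_s}\leq Ct$ and $\frac{d}{ds}\log\vol(T_s|_G)=\tr(BR_s)$.
\item[(ii)] Let $a_1\geq a_2\geq\dots$ be the logarithms of the singular values of the map
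$T_r\psi\mapsto T_s\psi$ on $T_rG$, and let $b_1\geq b_2\geq\dots$ be the eigenvalues of
$(s-r)R_rBR_r$ on $T_rG$. Then $a_j\geq b_j-C(s-r)^2t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\neq\psi\in G$ put $u=T_s\psi$ and $\phi(s)=\log\norm u$, so that
$\phi'=\langle Bu,u\rangle/\norm u^2$. As long as $\norm u\geq e^{-2t}\norm\psi$,
Lemma~\ref{lem:growth} gives $\norm u_{H^1}\leq Ct\norm u$ and hence $|\phi'|\leq Ct$. If
$2Cs_0<1$, these inequalities hold on all of $[-s_0,s_0]$ by continuity. Together with Jacobi's
formula for the Gram determinant this proves (i).

The operator $K=A-B$ is skew-symmetric and $[B,K]$ has order one. By the Cauchy--Schwarz inequality,
\[
 \phi''=\frac{2\norm{Bu}^2+\langle[B,K]u,u\rangle}{\norm u^2}-2\phi'^2
 \geq\frac{\langle[B,K]u,u\rangle}{\norm u^2}\geq-Ct.
\]
Thus $\phi(s)-\phi(r)\geq(s-r)\phi'(r)-C(s-r)^2t$. On the span of the eigenvectors belonging to
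$b_1,\dots,b_j$ we have $(s-r)\phi'(r)\geq b_j$, and (ii) follows from the min-max principle.
\end{proof}

Let $G_s(t)$ be the span of the right singular functions of $T_s$ with singular values at least
$e^{-t}$. We define
\begin{equation}\label{eq:I}
 \Psi_s(G)=t\dim G+\log\vol(T_s|_G),\qquad
 I(s)=\max_G\Psi_s(G)=\sum_j\big(t+\log\sigma_j(T_s)\big)^+.
\end{equation}
The maximum is attained at $G_s(t)$. By \eqref{eq:cov}, the effect of a small motion of $X$ can be
estimated on $Y$. This shows that the dominant singular space hardly moves.

\begin{lemma}\label{lem:stable}
Let $t$ be large, $|s|\leq s_0$, and let $G$ be either $G_0(t)$ or $G_s(t)$. Let $R$ be the
orthogonal projection onto $T_sG$ and $p_l=\norm{Re_l}^2$. Then $\sum_lp_l=\dim G\leq Ct^n$, and for
$0<\delta\leq1$
\[
 \sum_{\tau_l\leq(1-\delta)t}(1-p_l)+\sum_{\tau_l>(1+\delta)t}p_l
 \leq\frac C\delta\Big(|s|+\frac{\log t}t\Big)t^n.
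\]
\end{lemma}
\begin{proof}
If $\varphi$ is orthogonal to all $e_l$, its potential vanishes on $\partial Y$, hence on $Y$, and
by analyticity on $Y_\rho$. By \eqref{eq:cov}, $T_s^*\varphi=0$. So the range of $T_s$ lies in the
closed span of the $e_l$, and $\sum_lp_l=\dim G=:m$. Furthermore, \eqref{eq:cov} and the
counterpart of \eqref{eq:sup} on $Y$ give
\[
 |\langle T_s\psi,e_l\rangle|=\kappa_s\sigma_l|\langle\psi,\tilde e_l\circ g_{-s}\rangle|
 \leq Cl^{1/2}\sigma_l^{1-C|s|}\norm\psi.
\]
Define $He_l=h_le_l$ with $h_l=\min\{\tau_l,2t\}$. We may assume $C|s|\leq1/2$, and then
\eqref{eq:sum} yields $\norm{e^HT_s}\leq Ct^ne^{C|s|t}$. For small $s_0$ and large $t$ this is less
than $e^t$, which shows $m\leq N(2t)\leq Ct^n$.

Jensen's inequality, applied in an eigenbasis of $Re^{2H}R$, gives
$\log\vol(e^H|_{T_sG})\geq\sum_lp_lh_l$. Since
$\vol(e^HT_s|_G)=\vol(e^H|_{T_sG})\vol(T_s|_G)$, we obtain
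\[
 \Psi_s(G)\leq\sum_lp_l(t-h_l)+Ct^n(|s|t+\log t).
\]
On the other hand, $\Psi_s(G)\geq\Psi_s(G_0(t))\geq I(0)-C|s|t^{n+1}$ by
Lemma~\ref{lem:convex}(i). The assertion now follows from
\[
 I(0)-\sum_lp_l(t-h_l)=\sum_{\tau_l\leq t}(1-p_l)(t-\tau_l)+\sum_{\tau_l>t}p_l(h_l-t).\qedhere
\]
\end{proof}

Although $\mathfrak g$ has finite dimension, the normal velocities $v_L$ distinguish measures on
the boundaries. The analytic part of the following lemma is the classical uniqueness theorem for
the hemispherical and cosine transforms; see~\cite{Gr}.

\begin{lemma}\label{lem:inj}
Let $\vartheta$ be a finite signed measure on $\partial X\cup\partial Y$. If
$\int\sgn v_L\,d\vartheta=0$ for almost all $L\in\mathfrak g$, or if $\int|v_L|\,d\vartheta=0$ for
all $L\in\mathfrak g$, then $\vartheta=0$.
\end{lemma}
\begin{proof}
In coordinates on $\mathfrak g$ we have $v_L(x)=L\cdot\Phi(x)$ with
$\Phi=(\nu,\,x\cdot\nu,\,x\wedge\nu)\neq0$. If $\Phi(x)$ and $\Phi(x')$ are parallel, then
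$\nu(x')=\pm\nu(x)$, $(x-x')\cdot\nu(x)=0$, and $(x-x')\wedge\nu(x)=0$. Hence $x=x'$. Thus
$\Phi/|\Phi|$ maps $\partial X\cup\partial Y$ injectively onto a compact subset of a sphere that is
disjoint from its antipodal image. Let $\vartheta'$ be the image of $\vartheta$ in the first case
and of $|\Phi|\vartheta$ in the second. It suffices to show that the odd part or the even part of
$\vartheta'$ vanishes.

For a standard Gaussian vector $L$ and unit vectors $a,a'$, the expectations of
$\sgn(L\cdot a)\sgn(L\cdot a')$ and of $|L\cdot a||L\cdot a'|$ are
\[
 \frac2\pi\arcsin(a\cdot a')\quad\text{and}\quad
 \frac2\pi\Big(1+\int_0^{a\cdot a'}\arcsin z\,dz\Big).
\]
These are absolutely convergent power series in $a\cdot a'$. In the first all odd powers have
positive coefficients, in the second all even powers, and there are no other terms. By assumption
the respective integral against $\vartheta'\otimes\vartheta'$ is zero. Since
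$\iint(a\cdot a')^m\,d\vartheta'd\vartheta'=|\int a^{\otimes m}d\vartheta'|^2\geq0$, all odd or all
even moments of $\vartheta'$ vanish.
\end{proof}

\section{Distribution of nodes of large volume}\label{sec:dist}
Let $t\geq2$ and $k\leq Ct^n$. To nodes $\mathbf x=(x_1,\dots,x_k)\in X^k$ we assign the matrix
\[
 E_t(\mathbf x)=[w_je_j(x_i)]_{i\leq k,\,j\geq1},\qquad w_j=\min\{1,e^t\sigma_j\}^{1/2}.
\]
Let $E_t^{>\delta}(\mathbf x)$ consist of its columns with $\tau_j>(1+\delta)t$, where
$0<\delta\leq1$. By \eqref{eq:sup} and \eqref{eq:sum},
\begin{equation}\label{eq:E}
 \norm{E_t(\mathbf x)}\leq Ct^{2n},\qquad
 \norm{E_t^{>\delta}(\mathbf x)}\leq Ct^{2n}e^{-\delta t/2}.
\end{equation}
For $\mathbf y\in Y^k$ the matrix $[f(x_i,y_j)]$ equals
$E_t(\mathbf x)\operatorname{diag}(\max\{\sigma_j,e^{-t}\})\tilde E_t(\mathbf y)^T$. Taking $k$-th
exterior powers shows that its determinant $\Delta_k$ satisfies
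\begin{equation}\label{eq:det}
 |\Delta_k|\leq(Ct^{2n})^k\,\vol E_t(\mathbf x)\prod_{j\leq k}\max\{\sigma_j,e^{-t}\}.
\end{equation}

\begin{definition}
A sequence of pairs $(t,k)$ with $t\to\infty$ is \emph{regular} if
\[
 \zeta(\delta):=\limsup_{t\to\infty}\,t^{-n}\max_\pm|N((1\pm\delta)t)-k|\to0
 \quad\text{as }\delta\to0.
\]
Nodes $\mathbf x\in X^k$ given along such a sequence have \emph{large volume} if
$\vol E_t(\mathbf x)\geq\exp(-o(t^{n+1}))$.
\end{definition}

For a regular sequence we have $ct^n\leq k\leq Ct^n$ and $\tau_k\leq Ct$. Treating the indices with
$\tau_j>(1+\delta)t$ separately, we see that
\begin{equation}\label{eq:excess}
 \sum_{j\leq k}(\tau_j-t)^+=o(t^{n+1}).
\end{equation}
The volume of $E_t(\mathbf x)$ is at least the modulus of its leading minor. Hence the nodes have
large volume whenever
\begin{equation}\label{eq:fek}
 |\det[e_j(x_i)]_{i,j\leq k}|\geq\exp(-o(t^{n+1})).
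\end{equation}

\subsection{Regular sequences}
\begin{lemma}\label{lem:count}
Let $\mathbf x$ have large volume. Fix $U\subset X$, $\delta\in(0,1]$, and $\beta>0$. Suppose that
$\sup_U|u|\leq Ce^{-\beta t}\norm u$ on a subspace of $F((1+\delta)t)$ of codimension at most
$q=q(t)$. Then at most $q+o(t^n)$ nodes lie in $U$.
\end{lemma}
\begin{proof}
Suppose that $m>q$ nodes lie in $U$. By the assumption and \eqref{eq:E}, all but $q$ singular
values of the corresponding block of rows of $E_t(\mathbf x)$ are at most $e^{-\beta't}$ for large
$t$, where $\beta'>0$ is fixed. The volume of $E_t(\mathbf x)$ is at most the product of the
volumes of this block and of the remaining rows. Hence
$\vol E_t(\mathbf x)\leq(Ct^{2n})^ke^{-\beta't(m-q)}$, and so $m-q=o(t^n)$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $\mathbf x$ and $\mathbf x'$ have large volume along the same regular sequence. Then for every
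$h>0$ only $o(k)$ of these nodes lie in $X_{-h}$, and
$\frac1k\sum_i(\delta_{x_i}-\delta_{x_i'})\to0$ weakly.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:decay} with $\lambda=\gamma t$ and Lemma~\ref{lem:count} bound the number of nodes
in $X_{-h}$ by $C\gamma^nt^n+o(t^n)$ for every $\gamma>0$. This proves the first assertion. After
passing to a subsequence, the normalized counting measures therefore converge to probability
measures $\alpha$ and $\alpha'$ on $\partial X$. We have to show that $\alpha=\alpha'$.

Fix $L\in\mathfrak g$ and small $\beta,\gamma>0$. For small $\delta>0$ put
\[
 s=\delta^2,\qquad t'=(1+\delta)t,\qquad P=P(t'),\qquad \xi=(\zeta(\delta)+\delta)^{1/2}.
\]
In the following, $t$ is large in terms of all these parameters, and $C$ does not depend on
$\beta,\gamma,\delta$. Let $R_r$ be the projection onto $T_rG_0(t')$. Lemma~\ref{lem:stable} at the
level $t'$ gives for $0\leq r\leq s$
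\[
 \norm{R_r-P}_F^2=2\sum_{\tau_l\leq t'}(1-\norm{R_re_l}^2)
 \leq2\big(N(t')-N((1-\delta)t)\big)+C\delta t^n\leq C\xi^2t^n.
\]
Since $B$ is symmetric, Lemma~\ref{lem:convex}(i) implies
\[
 |\tr(BR_r)-\tr(BP)|\leq(\norm{BR_r}_F+\norm{BP}_F)\norm{R_r-P}_F\leq C\xi t^{n+1}.
\]
Let $a_j$ be the logarithms of the singular values of $u\mapsto u\circ g_s$ on $F(t')$, and let
$b_j$ be the eigenvalues of $sPBP$, both in decreasing order. Then
$\sum_ja_j=\int_0^s\tr(BR_r)\,dr$ and $\sum_jb_j=s\tr(BP)$. By Lemma~\ref{lem:convex}(ii), the
numbers $a_j-b_j+Cs^2t$ are nonnegative, and we have just seen that their sum is at most
$Cs\xi t^{n+1}$. If $k_+$ denotes the number of positive eigenvalues of $PBP$, it follows that
\[
 \#\{j:a_j>\gamma st\}\leq k_++C\xi\gamma^{-1}t^n.
\]
Hence $\norm{u\circ g_s}\leq e^{\gamma st}\norm u$ on a subspace of $F(t')$ of at most this
codimension.

In addition, impose on $u\circ g_s$ the conditions of Lemma~\ref{lem:decay} with $h=\beta s/2$ and
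$\lambda=4\gamma t/\beta$. Then $|u|\leq C_he^{-\gamma st}\norm u$ on $g_sX_{-h}$. If
$x\in\partial X$ and $v(x)\geq\beta$, then $g_{-s}x$ lies at depth at least $\beta s-Cs^2>h$ in
$X$. So $g_sX_{-h}$ is a neighborhood of $\{v\geq\beta\}$. By Lemma~\ref{lem:count}, it contains at
most
\[
 k_++C\big(\xi/\gamma+(\gamma/\beta)^n\big)t^n
\]
of the nodes $x_i$.

Now replace $L$ by $-L$. We obtain the same bound for the number of nodes $x_i'$ in a neighborhood
of $\{v\leq-\beta\}$, with $k_+$ replaced by the number $k_-$ of negative eigenvalues of $PBP$.
Since $k_++k_-\leq N(t')$, we get
\[
 \alpha\{v\geq\beta\}+\alpha'\{v\leq-\beta\}
 \leq1+C\big(\zeta(\delta)+\xi/\gamma+(\gamma/\beta)^n\big).
\]
Let $\delta$, then $\gamma$, and then $\beta$ tend to zero. This gives
$\alpha\{v_L>0\}+\alpha'\{v_L<0\}\leq1$, and the same holds with $\alpha$ and $\alpha'$
interchanged. By Fubini's theorem, $\{v_L=0\}$ is a null set of $\alpha+\alpha'$ for almost all
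$L$. For these $L$ we conclude that $\alpha\{v_L>0\}=\alpha'\{v_L>0\}$, and Lemma~\ref{lem:inj}
shows $\alpha=\alpha'$.
\end{proof}

The common distribution can be identified by drawing the nodes at random.

\begin{lemma}\label{lem:lev}
Let $(t,k)$ be regular and let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_k$.
If $\mathbf x$ has large volume, then $\frac1k\sum_i\delta_{x_i}-\mu_k\to0$ weakly. Furthermore,
$\norm{(1-P)\chi P}_F^2=o(k)$ for every $\chi\in C(\partial X)$.
\end{lemma}
\begin{proof}
Equip $(\partial X)^k$ with the probability density $\det[e_j(z_i)]^2/k!$. For a bounded continuous
function $\chi$ on $X$, Andr\'eief's identity gives
\[
 \mathbb E\sum_i\chi(z_i)=k\int\chi\,d\mu_k,\qquad
 \mathbb E\exp\sum_i\chi(z_i)=\det(Pe^\chi P),
\]
where the determinant is taken on the range of $P$. The event
$|\det[e_j(z_i)]|<\exp(-t^{n+1/2})$ has probability at most $C^k\exp(-2t^{n+1/2})$ and is
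negligible in both expectations. Every sequence of configurations outside this event satisfies
\eqref{eq:fek}. By Lemma~\ref{lem:unique}, the oscillation of $\sum_i\chi(z_i)$ over these
configurations is $o(k)$, and its values differ by $o(k)$ from $\sum_i\chi(x_i)$. This proves the
first assertion, and also
\[
 \log\det(Pe^\chi P)+\log\det(Pe^{-\chi}P)=o(k).
\]
Let $M_{ij}$ be the blocks of multiplication by $e^\chi$ with respect to $P$ and $1-P$. Then
$(Pe^{-\chi}P)^{-1}=M_{11}-M_{21}^*M_{22}^{-1}M_{21}$. The left-hand side above therefore equals
\[
 -\log\det\big(1-M_{11}^{-1/2}M_{21}^*M_{22}^{-1}M_{21}M_{11}^{-1/2}\big)
 \geq e^{-2\sup\chi}\norm{M_{21}}_F^2.
\]
This is the second assertion for $e^\chi$. Every continuous function on $\partial X$ is of this
form up to an additive constant.
\end{proof}

\subsection{The singular values do not cluster}
It remains to remove the assumption of regularity. A cluster of almost equal values $\tau_j$ would
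split up when one of the domains is moved. The splitting can be computed on $\partial X$ or on
$\partial Y$, and the two results turn out to be incompatible.

\begin{theorem}\label{thm:noclust}
It holds that
\[
 \lim_{\delta\to0}\,\limsup_{t\to\infty}\,\frac{N((1+\delta)t)-N((1-\delta)t)}{t^n}=0.
\]
\end{theorem}
\begin{proof}
Suppose not. By Helly's theorem there is a sequence $t\to\infty$ along which $t^{-n}N(zt)$
converges for all $z\in(0,2]$ to a monotone function $N_\infty(z)$ with a jump at $z=1$. Choose
$\delta_t\to0$ so slowly that $t^{-n}N((1\pm\delta_t)t)$ tends to the one-sided limits of
$N_\infty$ at $1$. Put
\[
 P_\pm=P((1\pm\delta_t)t),\qquad Q=P_+-P_-.
\]
Then $\rank Q\geq ct^n$, and
$\zeta'(\delta):=\lim_tt^{-n}\big(N((1+\delta)t)-N((1-\delta)t)-\rank Q\big)$ tends to zero with
$\delta$. If $z$ is a point of continuity of $N_\infty$, the sequence $(zt,N(zt))$ is regular. We
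apply Lemma~\ref{lem:lev} for such $z$ and let $z$ tend to $1$ from either side. This yields
\begin{equation}\label{eq:comm}
 \norm{(1-Q)\chi Q}_F^2=o(t^n),\qquad\chi\in C(\partial X).
\end{equation}

\emph{Step 1: the splitting of the cluster.} Fix $L\in\mathfrak g$, and let $I$ be given by
\eqref{eq:I}. Put $\Theta=\tr(BP_-)+\tr(QBQ)^+$. We claim that
\begin{equation}\label{eq:deriv}
 \lim_{s\downarrow0}\,\limsup_{t\to\infty}\,t^{-n-1}\Big|\frac{I(s)-I(0)}s-\Theta\Big|=0.
\end{equation}
For the lower bound let $G\subset G_0((1+\delta_t)t)$ be the space that $T$ maps onto the sum of
the range of $P_-$ and the positive spectral subspace of $QBQ$. Then
$\Psi_0(G)\geq I(0)-C\delta_tt^{n+1}$. Summing Lemma~\ref{lem:convex}(ii) over $j$, with $r=0$ and
$2t$ in place of $t$, gives
\[
 I(s)\geq\Psi_s(G)\geq I(0)+s\Theta-C(s^2+\delta_t)t^{n+1}.
\]
For the upper bound let $G=G_s(t)$, and let $R$ be the projection onto $T_sG$. The same lemma,
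used from $s$ back to $0$, gives
\[
 I(0)\geq\Psi_0(G)\geq I(s)-s\tr(BR)-Cs^2t^{n+1}.
\]
By Lemma~\ref{lem:stable} with $\delta=\sqrt s$, we have for large $t$
\[
 \norm{(1-R)P_-}_F^2+\norm{(1-P_+)R}_F^2\leq C\xi^2t^n,\qquad
 \xi^2:=\zeta'(\sqrt s)+\sqrt s.
\]
Let $R'=P_-+QRQ$. Then
\[
 R-R'=(1-P_+)R+P_+R(1-P_+)-P_-(1-R)P_+-Q(1-R)P_-,
\]
so that $\norm{R-R'}_F\leq C\xi t^{n/2}$. Both $\norm{BR}_F$ and $\norm{BP_+}_F$ are at most
$Ct^{1+n/2}$. Consequently,
\[
 \tr(BR)-\tr(BR')=\tr\big(R(1-P_+)BR\big)+\tr\big(P_+B(R-R')\big)\leq C\xi t^{n+1}.
\]
Since $0\leq QRQ\leq Q$, we have $\tr(BR')\leq\Theta$. This proves \eqref{eq:deriv}.

\emph{Step 2: comparison with $Y$.} We add \eqref{eq:deriv} for $L$ and for $-L$. The terms
$\tr(BP_-)$ cancel, so in the same iterated limit $(I(s)+I(-s)-2I(0))/s$ agrees with $\tr|QBQ|$.
The argument applies equally with $X$ and $Y$ interchanged. By \eqref{eq:cov} we have
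$T_s^*=\kappa_s\tilde T_{-s}$, and hence $\tilde I(-s)=I(s)+O(t^n)$. Therefore
\begin{equation}\label{eq:both}
 \tr|QBQ|-\tr|\tilde Q\tilde B\tilde Q|=o(t^{n+1})\quad\text{for every }L\in\mathfrak g.
\end{equation}

\emph{Step 3: localization.} Consider the signed measures $t^{-n-1}\sum_je_j\,\D e_j\,dS$, where
the sum extends over the $e_j$ in the range of $Q$. By Lemma~\ref{lem:growth} they have bounded
total variation. Along a subsequence they converge to a measure $\vartheta_X$ on $\partial X$, and
their counterparts converge to a measure $\vartheta_Y$ on $\partial Y$. The growth of the
eigenvalues of $\D$ shows that $\tr(Q\D)\geq c(\rank Q)^{1+1/n}$. Thus $\vartheta_X\neq0$. We claim
that
\begin{equation}\label{eq:abs}
 t^{-n-1}\tr|QBQ|\to\int|v|\,d\vartheta_X.
\end{equation}
Let $w>|v|$ be smooth and $\psi_\pm=\sqrt{w\pm v}$. The operators $\psi_\pm\D\psi_\pm$ are
nonnegative. Up to bounded operators, half their difference is $B$ and half their sum is $w\D$.
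Hence $\tr|QBQ|\leq\tr(Qw\D Q)+Ct^n$. Letting $w$ tend uniformly to $|v|$ gives the upper bound in
\eqref{eq:abs}. If $\chi$ is continuous and $|\chi|\leq1$, then \eqref{eq:comm} and
$\norm{BQ}_F\leq Ct^{1+n/2}$ give
\[
 \tr|QBQ|\geq\tr(Q\chi QBQ)=\tr(Q\chi v\D Q)+o(t^{n+1}).
\]
Letting $\chi v$ tend uniformly to $|v|$ gives the lower bound.

By \eqref{eq:both}, \eqref{eq:abs}, and the counterpart of \eqref{eq:abs} on $Y$, we have
$\int|v_L|\,d(\vartheta_X-\vartheta_Y)=0$ for all $L$. Lemma~\ref{lem:inj} shows that
$\vartheta_X=\vartheta_Y$. The two measures have disjoint supports, so $\vartheta_X=0$. This is a
contradiction.
\end{proof}

By Theorem~\ref{thm:noclust}, the sequence $(\tau_k,k)$ is regular, and so is every sequence
$(t,k)$ with $k=N(t+o(t))$.

\section{Application to cross approximation}\label{sec:appl}
The assumptions on $X$ and $Y$ are still those of Sect.~\ref{sec:sing}. In the setting
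of~\cite{BBF}, $X$ is a smoothly bounded cluster and $Y$ is the closure of a smoothly bounded
exterior domain containing its far-field.

\subsection{Number and distribution of the pivots}
Let $k(\eps)$ be the smallest $k$ for which $f$ can be approximated on $X\times Y$, with uniform
error at most $\eps$, by a sum of $k$ products of continuous functions of $x$ and of $y$. We call a
sequence of pivot sets $(\mathbf x,\mathbf y)\in X^k\times Y^k$, $k\to\infty$, \emph{extremal} if
\[
 |\det[f(x_i,y_j)]|\geq\exp(-o(k^{1+1/n}))\,\sigma_1\cdots\sigma_k.
\]

\begin{theorem}\label{thm:aca}
\begin{enumerate}
\item[(a)] Every extremal sequence satisfies
\[
 \frac1k\sum_{i=1}^k\delta_{x_i}-\mu_k\to0,\qquad
 \frac1k\sum_{i=1}^k\delta_{y_i}-\tilde\mu_k\to0\quad\text{weakly.}
\]
\item[(b)] The pivots of ACA under the rule \eqref{eq:piv} are extremal. So are pivots that
maximize $|\det[f(x_i,y_j)]|$.
\item[(c)] Under the rule \eqref{eq:piv}, let $k_{\rm ACA}(\eps)$ be the first $k$ with
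$\sup|r_k|\leq\eps$. Then $k_{\rm ACA}(\eps)/k(\eps)\to1$ and $k(\eps)/N(|\log\eps|)\to1$ as
$\eps\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $t=\tau_k$. By \eqref{eq:det} the nodes $\mathbf x$ have large volume, and
Lemma~\ref{lem:lev} applies. The claim for $\mathbf y$ follows by symmetry.

(b) The function $f-r_j$ is a sum of $j$ products, so $\sup|r_j|\geq c\sigma_{j+1}$. The
determinant $\Delta_k$ is the product of the pivot values $r_j(x_{j+1},y_{j+1})$, $j<k$. Hence
$|\Delta_k|\geq(c\theta)^k\sigma_1\cdots\sigma_k$. The maximal determinant is at least as large.

(c) Let $t=|\log\eps|$. An approximation with $k$ terms and error $\eps$ implies
$\sigma_{k+1}\leq C\eps$. Therefore $N(t-C)\leq k(\eps)\leq k_{\rm ACA}(\eps)$.

For the converse we use the determinant argument of~\cite{Gi}, but compare each pivot with its own
singular value. Fix $\delta\in(0,1]$, and put $K=N((1+\delta)t)$ and
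$k=\min\{k_{\rm ACA}(\eps),2K\}$. For $j\leq k$ the $j$-th pivot value has modulus at least
$c\theta\max\{\sigma_j,\eps\}$. By \eqref{eq:det},
\begin{equation}\label{eq:polyvol}
 \vol E_t(\mathbf x)\geq t^{-Ck}.
\end{equation}
If $k>K$, then \eqref{eq:E} gives $\vol E_t(\mathbf x)\leq(Ct^{2n})^ke^{-\delta t(k-K)/2}$. Hence
$k\leq K+o(t^n)$, and so $k_{\rm ACA}(\eps)\leq N((1+\delta)t)+o(t^n)$. The assertion follows from
Theorem~\ref{thm:noclust} as $\delta\to0$.
\end{proof}

\subsection{Stable nodes and Lebesgue constants}
A \emph{scheme with error $\eps$} consists of a finite set $\Xi\subset X$ and arbitrary functions
$\ell_z:X\to\R$, $z\in\Xi$, such that
\[
 \Big|f(x,y)-\sum_{z\in\Xi}\ell_z(x)f(z,y)\Big|\leq\eps,\qquad x\in X,\ y\in Y.
\]
Its Lebesgue constant is $\Lambda=\sup_X\sum_z|\ell_z|$. This notion includes cross approximation
with any pivoting rule, polynomial interpolation in $x$, and equivalent sources placed in $X$. The
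next theorem is an analogue of Landau's density condition~\cite{La}.

\begin{theorem}\label{thm:nyq}
For $\eps\to0$ let schemes with nodes $\Xi_\eps$, error $\eps$, and Lebesgue constant
$\Lambda\leq\eps^{-o(1)}$ be given. Then $\Xi_\eps$ contains $k=(1+o(1))k(\eps)$ distinct nodes
$x_i$ for which $\frac1k\sum_i\delta_{x_i}-\mu_{k(\eps)}\to0$ weakly. In particular, every bounded
continuous $\chi\geq0$ satisfies
\[
 \sum_{z\in\Xi_\eps}\chi(z)\geq k(\eps)\Big(\int\chi\,d\mu_{k(\eps)}-o(1)\Big).
\]
\end{theorem}
\begin{proof}
Let $t=|\log\eps|$ and $k=N(t-C_0)$ with a large constant $C_0$. Every $u\in F(t-C_0)$ is of the
form $S\psi$ with $\norm\psi\leq e^{t-C_0}\norm u$. Integrating the error bound against $\psi$ gives
\[
 \sup_X|u|\leq\Lambda\max_{\Xi_\eps}|u|+Ce^{-C_0}\norm u.
\]
If $C_0$ is large enough, it follows that $\norm u\leq C\Lambda\max_{\Xi_\eps}|u|$. Hence for
every proper subspace of $\R^k$ one of the vectors $(e_j(z))_{j\leq k}$, $z\in\Xi_\eps$, has
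distance at least $(C\Lambda)^{-1}$ from it. Choosing $k$ nodes successively, we obtain
$|\det[e_j(x_i)]|\geq(C\Lambda)^{-k}$. This is \eqref{eq:fek}, and Lemma~\ref{lem:lev} applies.
Finally, $k/k(\eps)\to1$ by Theorems~\ref{thm:noclust} and~\ref{thm:aca}, so $\mu_k-\mu_{k(\eps)}$
tends to zero in total variation.
\end{proof}

This density cannot be increased by any factor larger than one, as the pivots of ACA show.

\begin{theorem}\label{thm:stab}
Let $0<\gamma\leq1$, and let $x_1,\dots,x_k$, $k=k_{\rm ACA}(\eps)$, be obtained under the rule
\eqref{eq:piv}. For sufficiently small $\eps$, these pivots together with at most $\gamma k$
further points of $X$ are the nodes of a scheme with error $\eps$ and Lebesgue constant at most
$k^{C/\gamma}$.
\end{theorem}
\begin{proof}
Let $t=|\log\eps|$. By Theorems~\ref{thm:noclust} and~\ref{thm:aca} we can fix $\delta>0$ such
that $F=F((1+\delta)t)$ has dimension at most $(1+\gamma/2)k$ for small $\eps$. By
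\eqref{eq:polyvol} and \eqref{eq:E}, at least $(1-\gamma/2)k$ singular values of $E_t(\mathbf x)$
are at least $t^{-C/\gamma}$. The columns $E_t^{>\delta}(\mathbf x)$ are exponentially small and
$w_j\leq1$. So the same holds, with a larger $C$, for the evaluation map
$F\ni u\mapsto(u(x_i))_{i\leq k}$.

Its singular value decomposition gives an orthogonal splitting $F=F_1\oplus F_2$ with
$\dim F_2\leq\gamma k$, such that $\norm{u_1}\leq t^{C/\gamma}\max_i|u(x_i)|$ for every
$u=u_1+u_2\in F$. Add to the pivots a set of Fekete points of $F_2$ on $\partial X$, and call the
union $\Xi$. The Lagrange functions of the Fekete points are bounded by one, so
$\sup_X|u_2|\leq k\max_\Xi|u_2|$. Together with \eqref{eq:sup} this yields
\[
 \sup_X|u|\leq k^{C/\gamma}\max_\Xi|u|,\qquad u\in F.
\]
By the Hahn--Banach theorem there are coefficients $\ell_z(x)$ with
$\sum_z|\ell_z(x)|\leq k^{C/\gamma}$ and $u(x)=\sum_z\ell_z(x)u(z)$ for all $u\in F$. By
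\eqref{eq:trunc}, the error of this scheme is at most
$C(1+k^{C/\gamma})t^{2n}e^{-(1+\delta)t}$, which is less than $\eps$ for small $\eps$.
\end{proof}

We now turn to the fill distance. The next statement is elementary and holds for every choice of
the points $y_j$.

\begin{theorem}\label{thm:fill}
Let $X$ be bounded, and suppose that the pivots of a cross approximation satisfy
$\sup_{x\in X}\min_{i\leq k}|x-x_i|\leq Ck^{-1/d}$. Then $\Lambda_k\geq c\exp(ck^{1/(d-1)})$ for
large $k$.
\end{theorem}
\begin{proof}
The set $X_{-\rho}$ contains $m\geq ck$ pivots. Apply Lemma~\ref{lem:decay} with $h=\rho$ and
$\lambda=cm^{1/n}$, where $c$ is so small that there are fewer than $m$ conditions. Some
combination $u=\sum_ia_iL_k^{(i)}$ of the Lagrange functions of these $m$ pivots, with
$\max_i|a_i|=1$, satisfies all of them. Then
$1\leq\sup_{X_{-\rho}}|u|\leq Ce^{-\lambda\rho}\norm u\leq Ce^{-\lambda\rho}\Lambda_k$.
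\end{proof}

Thus the linear growth of $\Lambda_k$ reported in~\cite{BBF} cannot persist as $k\to\infty$ when
the pivots fill a solid cluster in this way. Spreading the nodes evenly over the boundary is not
optimal in general either, as the following example shows.

\begin{example}
Let $X$ be the unit ball and $Y$ a ball of radius one with $\operatorname{dist}(X,Y)=2/\eta$. Then
the usual admissibility condition with parameter $\eta$ holds with equality. Let $a\in X$ be the
point whose reflections in $\partial X$ and in $\partial Y$ coincide. It satisfies
$(1+|a|)/(1-|a|)=\sqrt{1+2\eta}$.

A M\"obius automorphism of $X$ that maps $a$ to $0$ takes $Y$ to the exterior of a concentric
ball. It changes the singular values and the $k$-th roots of the determinants by bounded factors,
so it preserves extremal pivots on $\partial X\times\partial Y$. Such pivots exist by the maximum
principle. For concentric spheres the $e_j$ are spherical harmonics, and $\mu_k$ tends to the
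uniform distribution. By Theorem~\ref{thm:aca}(a), in the original geometry both $\mu_k$ and the
normalized counting measures of the pivots \eqref{eq:piv} converge to the measure with density
\[
 \Big(\frac{1-|a|^2}{|x-a|^2}\Big)^{d-1}
\]
with respect to normalized surface measure on $\partial X$. The maximum of this density is
$(1+2\eta)^{(d-1)/2}$.

By Theorem~\ref{thm:nyq}, schemes with error $\eps$ and Lebesgue constant $\eps^{-o(1)}$ whose
nodes are asymptotically uniform on $\partial X$ need at least
$\big((1+2\eta)^{(d-1)/2}-o(1)\big)k(\eps)$ nodes. For $d=3$ and the value $\eta=0.8$ used
in~\cite{BBF}, this is $2.6$ times the number of pivots of ACA under the rule \eqref{eq:piv}.
\end{example}

\begin{thebibliography}{99}
\bibitem{AN} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of
differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.}, 20:207--229, 1967.
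\bibitem{Ba} T.~Bagby. On interpolation by rational functions. \emph{Duke Math. J.}, 36:95--104, 1969.
\bibitem{BN} O.~F. Bandtlow and S.~Nivoche. New solution of a problem of Kolmogorov on width
asymptotics in holomorphic function spaces. arXiv:1906.00918.
\bibitem{BBF} M.~Bauer, M.~Bebendorf, and B.~Feist. Kernel-independent adaptive construction of
$\mathcal H^2$-matrix approximations. arXiv:2006.01556, 2020.
\bibitem{B00} M.~Bebendorf. Approximation of boundary element matrices. \emph{Numer. Math.},
86:565--589, 2000.
\bibitem{BBW} R.~Berman, S.~Boucksom, and D.~Witt Nystr\"om. Fekete points and convergence towards
equilibrium measures on complex manifolds. \emph{Acta Math.}, 207:1--27, 2011.
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in
Banach spaces. \emph{Constr. Approx.}, 37:455--466, 2013.
\bibitem{GL} N.~Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$
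weights and unique continuation. \emph{Indiana Univ. Math. J.}, 35:245--268, 1986.
\bibitem{Gi} M.~A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.
\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73:325--348, 1987.
\bibitem{Gr} H.~Groemer. \emph{Geometric Applications of Fourier Series and Spherical Harmonics}.
Cambridge University Press, 1996.
\bibitem{HKS} W.~Hackbusch, B.~N. Khoromskij, and S.~A. Sauter. On $\mathcal H^2$-matrices. In
\emph{Lectures on Applied Mathematics}, pages 9--29. Springer, 2000.
\bibitem{La} H.~J. Landau. Necessary density conditions for sampling and interpolation of certain
entire functions. \emph{Acta Math.}, 117:37--52, 1967.
\bibitem{MD} M.~W. Mahoney and P.~Drineas. CUR matrix decompositions for improved data analysis.
\emph{Proc. Natl. Acad. Sci. USA}, 106:697--702, 2009.
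\bibitem{MO} J.~Marzo and J.~Ortega-Cerd\`a. Equidistribution of Fekete points on the sphere.
\emph{Constr. Approx.}, 32:513--521, 2010.
\bibitem{Ta} M.~E. Taylor. \emph{Partial Differential Equations II}. Springer, 2nd edition, 2011.
\bibitem{YBZ} L.~Ying, G.~Biros, and D.~Zorin. A kernel-independent adaptive fast multipole
algorithm in two and three dimensions. \emph{J. Comput. Phys.}, 196:591--626, 2004.
\bibitem{ZS} V.~P. Zahariuta and N.~I. Skiba. Asymptotics of Kolmogorov diameters for some classes
of harmonic functions on spheroids. \emph{J. Approx. Theory}, 102, 2000.
\end{thebibliography}
\end{document}
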